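\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\again}[2]{\medskip\noindent{\bf #1:} {\em #2}}

\begin{document}
\title{Smoothness Counts Twice:\\ Action Discovery in Control-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In robotics, an action is a path of motor commands over an interval of time. We determine, up to a constant factor in the exponent, how many trials are needed in the worst case to discover an $\eps$-optimal action. The robot is an unknown control-affine differential equation, run for a fixed time with bounded commands that may switch arbitrarily fast, and only its reward is observed. If the dynamics and the reward have $s$ bounded derivatives, then a list of actions chosen in advance needs size $\exp(\Theta(\eps^{-1/s}))$ to contain an $\eps$-optimal one. The best learner needs only $\exp(\Theta(\eps^{-1/s^2}))$ trials. It predicts the reward of every action from a fixed library of spliced actions, using weights that do not depend on the robot. The upper bounds are independent of the dimension of the state, and the lower bounds hold in dimension four. We also obtain matching exponents for learning near-optimal average reward in MDPs with finitely many observed states and actions of this kind. The bounds count trials, not computation.
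\end{abstract}

\section{INTRODUCTION}

A robot that is learning a maneuver must choose a whole path of motor commands. There are a great many such paths, and very few are any good. Rong, Halpern, and Saxena (2016) (RHS below) model this situation using \emph{MDPs with unawareness}, in which a decision maker (DM) must discover actions before it can use them. They give two upper bounds on the time needed to learn. With brute-force exploration, the time is polynomial in the number of discretized actions, and so exponential in the number of time slices. With a teacher who makes discovery likely, only the useful actions count.

These bounds leave the difficulty of the problem open. How many trials does a robot with no teacher really need? Can it do substantially better than trying actions until it comes upon a good one?

In this paper, we answer both questions for control-affine differential equations with finitely many bounded derivatives. Actions have a fixed duration, commands are bounded but have no rate limit, and the DM sees only a noisy reward. Suppose that the dynamics have $s$ bounded derivatives and the reward has $p$, and let $q=\min(s,p)$. Then the worst-case costs of finding an $\eps$-optimal action are as follows.

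\begin{center}
\begin{tabular}{|l|l|}
\hline
Method & Logarithm of the number of trials\\
\hline
Exhausting a uniform grid of actions & $\Omega(\eps^{-1/2})$, however large $s$ and $p$ are\\
Exhausting the best possible list & $\Theta(\eps^{-1/s})$\\
The best possible learner & $\Theta(\eps^{-1/(sq)})$\\
\hline
\end{tabular}
\end{center}

If the reward is as smooth as the dynamics (for example, if it is the displacement in a given direction), the optimal exponent is $1/s^2$. If $q=1$, brute force has the optimal exponent. If $q\ge2$, no choice of discretization gives it the optimal exponent. The constants in the upper bounds do not depend on the dimension of the state. The lower bounds hold for deterministic robots with at most four state variables.

The exponent is a product because smoothness can be used twice. First, $e^{O(k)}$ actions suffice to approximate the effect of every action to within $\gamma=O(k^{-s})$. This is all that brute force can exploit. Second, suppose that we splice an action with its approximation, taking some intervals of time from one and the rest from the other. We show that the reward of the original is a signed sum of the rewards of such hybrids, with error $O(\gamma^q)$, where each hybrid retains only $q$ intervals of the original, or fewer. Repeating this on shorter and shorter intervals removes the original altogether. The DM can thus recognize a near-optimal action without having tried one.

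Finally, we return to long-run average reward. For MDPs with finitely many observed states and smooth dynamics between observations, the time needed to come within $2\alpha$ of optimal is exponential in $(H/\alpha)^{1/(sq)}$, where $H$ is the $\alpha$-return mixing time. Here too we prove both bounds.

\section{DISCOVERING ACTIONS: A REVIEW}

We recall the parts of the framework that motivate our definitions. Our proofs do not rely on the results in this section.

An MDP with unawareness (Halpern, Rong, and Saxena 2010) is an MDP in which the DM starts out knowing only some of the actions. A special \emph{explore} action reveals a new one with probability $D(j,t)$, where $j$ is the number of useful actions still unknown and $t-1$ is the number of attempts that have failed.

RHS apply this model to continuous problems. There is a compact set $A_B$ of \emph{basic actions}, such as vectors of joint commands. An \emph{action} is a piecewise continuous path in $A_B$ of length at most $T$. At discretization level $l$, basic actions come from a finite set $A_{Bl}$ and are held constant on slices of length $t_l$. The resulting set $A'_l$ has at least $|A_{Bl}|^{\lfloor T/t_l\rfloor}$ elements.

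Learning time is measured against the \emph{$\alpha$-return mixing time} of Kearns and Singh (2002). This is the number of steps after which an optimal policy has, from every state, an expected average reward within $\alpha$ of its long-run value. Let $l$ be the first level that is accurate enough. The brute-force bound of RHS is polynomial in $|A'_l|$, the number of states, the mixing time, and the remaining parameters. If $D(1,t)\ge\beta$ for all $t$, as it might be with a teacher, then $|A'_l|$ is replaced by $1/\beta$ and the number of useful actions.

\section{THE COMPLEXITY OF DISCOVERY}\label{sec:main}

To compare all methods of exploration, we must specify how actions affect the robot.

\medskip\noindent\textbf{Actions:}
Fix a compact set $A_B\subseteq[-1,1]^m$ with at least two points, and choose the unit of time so that $T=1$. An action of length $\eta\le1$ is a piecewise continuous function $a:(0,\eta]\to A_B$. All such functions are allowed. Actions have length 1 unless we say otherwise.

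\medskip\noindent\textbf{Dynamics and Rewards:}
A \emph{system} consists of a space $\R^n$ with a norm, an initial state $x_0$, vector fields $f_0,\ldots,f_m$, and a reward function $r:\R^n\to\R$. Under action $a$, the state obeys
\[
\dot x(t)=f_0(x(t))+\sum_{i=1}^m a_i(t)f_i(x(t)).
\]
Write $\Phi_a(x)$ for the final state when the initial state is $x$. Torque-driven mechanisms have this form. So does any system that switches among finitely many vector fields, if we take $A_B$ to consist of the coordinate unit vectors.

Let $s,p\ge1$ be integers and let $L>0$. The system is \emph{$(s,p,L)$-smooth} if
\begin{itemize}
\item each $f_i$ is $C^s$, and its derivatives of orders $0,\ldots,s$ are bounded by $L$;
\item $r$ is $C^p$, and its derivatives of orders $1,\ldots,p$ are bounded by $L$;
\item $r(\Phi_a(x_0))\in[0,1]$ for every action $a$.
\end{itemize}
Derivatives are measured in the operator norm for multilinear maps. Throughout, $q=\min(s,p)$. The letters $c$ and $C$ denote positive constants, not always the same, that depend only on $s$, $p$, $L$, and $A_B$. They never depend on $n$ or on the norm.

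A \emph{task} is an unknown probability distribution on $(s,p,L)$-smooth systems. In a \emph{trial} of $a$, a system is drawn afresh, and the DM receives a random number in $[0,1]$ with conditional mean $r(\Phi_a(x_0))$. Thus, the initial state and the physical parameters may vary between trials. Let $J(a)$ be the expected reward of a trial. Say that $a$ is \emph{$\eps$-optimal} if $J(a)\ge\sup_bJ(b)-\eps$.

\medskip\noindent\textbf{Exploration:}
Let $N_{\rm learn}(\eps)$ be the least $N$ such that some algorithm, on every task, makes at most $N$ trials and outputs an $\eps$-optimal action with probability at least $2/3$. The algorithm may be adaptive and randomized. Our main result is the following. (Proofs of the results in this section are in the appendix.)

\begin{theorem}\label{thm:learn}
For all sufficiently small $\eps>0$,
\[
\exp\big(c\,\eps^{-1/(sq)}\big)\le N_{\rm learn}(\eps)\le\exp\big(C\eps^{-1/(sq)}\big).
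\]
The upper bound is attained with trials that are fixed in advance. The lower bound holds for deterministic tasks with exact rewards and $n\le4$. It also holds if the DM observes the entire state path, provided that $n$ may be of order $\eps^{-1/(sq)}$, with the $L_1$ norm.
\end{theorem}

Brute-force exploration generates candidates without regard to the task and selects among them. Let $N_{\rm blind}(\eps)$ be the least $N$ for which some random list of $N$ actions, with a distribution that does not depend on the task, contains an $\eps$-optimal action with probability at least $2/3$ on every task.

\begin{theorem}\label{thm:blind}
For all sufficiently small $\eps>0$,
\[
\exp\big(c\,\eps^{-1/s}\big)\le N_{\rm blind}(\eps)\le\exp\big(C\eps^{-1/s}\big).
\]
Likewise, if exploring samples from a distribution that does not depend on the task, the best probability of drawing an $\eps$-optimal action that can be guaranteed is $\exp(-\Theta(\eps^{-1/s}))$. The hard tasks are deterministic, with $n=3$ and an affine reward.
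\end{theorem}

Uniform grids do not attain even this bound when $s>2$. Take $A_B=[-1,1]$ and $J(a)=\frac12+\kappa\int_0^1(t-t_*)a(t)\,dt$, where $\kappa$ is a small constant and $t_*$ is the midpoint of a slice. A smooth system with a clock coordinate realizes this reward. Every action that is constant on that slice loses at least $\kappa t_l^2/4$. Hence a level that is adequate for all tasks has $t_l=O(\sqrt\eps)$ and $|A'_l|\ge2^{\Omega(\eps^{-1/2})}$.

\medskip\noindent\textbf{Predicting Untried Actions:}
The gap between Theorems \ref{thm:learn} and \ref{thm:blind} comes from the next result. It gives a precise sense in which only relatively few actions are worth trying.

\begin{theorem}\label{thm:extra}
There is a constant $C_0=C_0(m,s)$ with the following property. For each power of two $k\ge2$, there are a library $\Lambda_k$ of at most $e^{C_0k}$ actions and integer weights $\lambda_b(a)$, for $b\in\Lambda_k$ and all actions $a$, such that $\sum_b|\lambda_b(a)|\le k^{C_0}$ and, for every task,
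\[
\sup_a\Big|J(a)-\sum_{b\in\Lambda_k}\lambda_b(a)J(b)\Big|\le Ck^{-sq}.
\]
The library and the weights depend only on $A_B$, $s$, $q$, and $k$.
\end{theorem}

A DM is unlikely to know how smooth its own dynamics are. Much as RHS run through all levels of discretization, we can run through all degrees of smoothness.

\begin{corollary}\label{cor:adapt}
There is a single algorithm, given only $A_B$ and a budget of $N$ trials, with the following property. For all $s,p,L$, all $N\ge C$, and every task, its output is $C(\log N)^{-sq}$-optimal with probability at least $1-1/N$.
\end{corollary}

\noindent\textbf{Policies:}
We now let actions be performed one after another. A \emph{smooth MDP} has a finite set $S$ of observed states, which we can think of as postures. Each $i\in S$ has an unknown distribution on systems equipped with functions $(g_j)_{j\in S}$ that sum to 1. When $a$ is played at $i$, a system is drawn afresh from this distribution and is run to $x=\Phi_a(x_0)$. The DM receives a reward in $[0,1]$ with mean $r(x)$, and moves to state $j$ with probability $g_j(x)$. In particular, the observed state is assumed to be Markov. We require each system to be $(s,p,L)$-smooth, and to remain so if $r$ is replaced by $\sum_{j\in S'}g_j$ for any $S'\subseteq S$.

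\begin{theorem}\label{thm:mdp}
Let $0<\alpha,\delta<1$. Consider smooth MDPs with state set $S$, optimal average reward $U^*$ from every state, and $\alpha$-return mixing time at most $H$. There is an algorithm, given $S,H,\alpha,\delta,s,p,L$, and $A_B$, such that for each
\[
N\ge |S|^2\log(2/\delta)\exp\big(C(H/\alpha)^{1/(sq)}\big),
\]
its average reward over the first $N$ steps is at least $U^*-2\alpha$ with probability at least $1-\delta$. Conversely, if $H\ge16$ and $\alpha$ is sufficiently small, then no algorithm has this guarantee with $\delta=1/3$ for any $N<\exp(c(H/\alpha)^{1/(sq)})$, even if $|S|=2$.
\end{theorem}

Thus, once the cost of discovering actions is included, the worst-case learning time is not polynomial in the mixing time, even for fixed $\alpha$. This is consistent with the bound of RHS, since the level of discretization that is needed can grow with $H$.

\section{A ROBOT THAT IS HARD TO TRAIN}\label{sec:hard}

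All our lower bounds come from one robot. It has a single joint, which it must swing to the correct side at most of $k$ prescribed moments.

\subsection{The dynamics}

Choose distinct $b^+,b^-\in A_B$ and an affine function $\nu$ with $\nu(b^\pm)=\pm1$. Fix $C^\infty$ functions $\phi,\chi,\psi$ on $\R$ such that
\begin{itemize}
\item $\phi\ge0$ is supported in $[1/4,3/4]$ and has integral 1;
\item $|\chi|\le1$, and $\chi(v)={\rm sign}(v)$ for $|v|\ge1/4$;
\item $0\le\psi\le1$, with $\psi=0$ on $(-\infty,3/4]$ and $\psi=1$ on $[1,\infty)$.
\end{itemize}
Given an integer $k\ge1$, let $h=1/(2k)$. The state consists of a clock $t$, a joint position $v$, and $y\in\R^k$, all starting at zero. We use the $L_1$ norm. For a small constant $\kappa>0$, let
\[
\dot t=1,\qquad \dot v=\nu(a),\qquad
\dot y_j=\kappa h^s\,\phi(t/h-j+1)\,\chi(v/h)\quad(1\le j\le k).
\]
The vector $y$ is constant from time $1/2$ on. Its final value is $\kappa h^{s+1}\zeta(a)$, where $\zeta(a)\in[-1,1]^k$.

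Every $\omega\in\{-1,1\}^k$ equals $\zeta(a)$ for some $a$. Indeed, take $\nu(a)=\omega_j$ on the first half of $((j-1)h,jh]$ and $\nu(a)=-\omega_j$ on the second half. Then $\chi(v/h)=\omega_j$ whenever the $j$th bump is nonzero.

Let $\Omega\subseteq\{-1,1\}^k$ be a maximal set with pairwise Hamming distances at least $k/4$. The balls of radius $k/4$ about its elements cover the cube. By Hoeffding's inequality, each contains at most a fraction $e^{-k/8}$ of the cube, so $|\Omega|\ge e^{k/8}$. Say that $a$ \emph{opens} $\omega$ if $\langle\omega,\zeta(a)\rangle>3k/4$. No action opens two distinct elements of $\Omega$, because
\[
\langle\omega+\omega',\zeta(a)\rangle\le\|\omega+\omega'\|_1\le3k/2.
\]

\subsection{The rewards}

Let $d=\kappa kh^{s+1}=\kappa h^s/2$, so that $\langle\omega,y(1)\rangle/d=\langle\omega,\zeta(a)\rangle/k$. We associate two deterministic tasks with each $\omega\in\Omega$.

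The \emph{graded task} has reward $r=\frac12+\kappa\langle\omega,y\rangle$. An action that does not open $\omega$ falls short of optimal by at least $\kappa d/4$.

For the \emph{locked task}, put $G_\omega(y)=\kappa d^{\,q}\psi(\langle\omega,y\rangle/d)$. If $p\le s$, let $r=\kappa G_\omega(y)$. If $p>s$, add a coordinate $z$ with $z(0)=0$ and $\dot z=2\phi(2t-1)G_\omega(y)$, and let $r=\kappa z$. In both cases,
\[
J(a)=\kappa^2d^{\,q}\,\psi\big(\langle\omega,\zeta(a)\rangle/k\big).
\]

We check smoothness. The $k$ bumps have disjoint supports, so the derivative of order $i\le s$ of the field that drives $y$ has norm at most $C\kappa h^{s-i}$. Since $|\langle\omega,y\rangle|\le\|y\|_1$, the derivative of order $i\le q$ of $G_\omega$ has norm at most $C\kappa d^{\,q-i}$. The only components without a factor $\kappa$ are those that drive $t$ and $v$, and they are constant. Rescale these two coordinates by a constant, so that they contribute at most $L/2$ to the norm of each $f_i$. Then all the systems are $(s,p,L)$-smooth for a sufficiently small $\kappa$ that is independent of $k$.

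\subsection{What the learner sees}

The rewards and the equation for $z$ involve $y$ only through $\langle\omega,y\rangle$. We may therefore replace $y$ by this single coordinate, without changing $J$ or the bounds on the derivatives. If instead we keep all of $y$, then the path of $(t,v,y)$ does not depend on $\omega$, and $z$ stays at zero unless $\omega$ is opened. We have proved the following.

\begin{proposition}\label{pro:hard}
For every $k\ge1$, we have $|\Omega|\ge e^{k/8}$, and each action opens at most one $\omega\in\Omega$. Moreover:
\begin{enumerate}
\item[(a)] The graded task for $\omega$ can be realized with $n=3$. Every action that does not open $\omega$ loses at least $ck^{-s}$.
\item[(b)] The locked task for $\omega$ can be realized with $n\le4$. Its optimal reward is attained, is independent of $\omega$, and is at least $ck^{-sq}$. Every action that does not open $\omega$ has reward zero.
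\item[(c)] The locked tasks can also be realized with $n\le k+3$ in such a way that each action has the same state path for all the $\omega$ that it does not open.
\end{enumerate}
\end{proposition}

\section{RELATED WORK}

Besides that of RHS, three lines of work bear on the problem.
\begin{itemize}
\item The first approximates the set of actions. Veliov (1997) studies the accuracy of time discretization. Ferretti (1997) and Gr\"une and Kloeden (2001) obtain higher-order schemes from moments and iterated integrals of the control. Their approach leads to the upper bound in Theorem \ref{thm:blind} with an extra logarithm in the exponent. Recently, Deshpande and How (2026) have studied the size of trees of commands that give coverage guarantees. Beaudin et al.\ (2026) show that sampling-based control methods need a number of samples exponential in the planning horizon, and propose splitting the horizon.

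\item The second learns from observations of the state. Muehlebach, He, and Jordan (2025) give regret bounds in terms of the size of a class of models, and Jin, Xu, and Yang (2025) use adaptive partitioning for controlled diffusions. Such methods are appropriate when the state is observed and has low dimension, or when the class of models is small. Our lower bounds do not apply in those cases.

\item The third treats the outcome as an unknown function of the path. Iterated integrals have been used as features for data-driven control (Scampicchio and Zeilinger 2024). Rates that are only logarithmic in the number of samples are known for learning finitely differentiable operators (Kovachki, Lanthaler, and Mhaskar 2024). Closest in spirit to our main theorem is the work of Mayer, Ullrich, and Vyb\'iral (2015) on ridge functions. They bound the error of recovery from samples by powers of entropy numbers, using Taylor expansions at the points of a cover for upper bounds and hidden bumps for lower bounds.
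\end{itemize}

Taylor expansion in the action does not directly give our result. Two actions with nearly the same effect can be far apart as functions, there are infinitely many directions in which to expand, and if $A_B$ is finite, actions cannot even be averaged. Splicing avoids all three difficulties. To our knowledge, Theorem \ref{thm:extra} and the exponent $1/(sq)$ are new.

Several of our tools are borrowed. The expansion in iterated integrals is due to Chen (1957) and Fliess (1981). The proof of Lemma \ref{lem:net} combines a recursion like that of Davie (2008) with the multiscale counting familiar from metric entropy (Kolmogorov and Tikhomirov 1959). Lemma \ref{lem:anchor} truncates the anchored decomposition of a function (Rabitz and Ali\c{s} 1999; Kuo et al.\ 2010). Hiding one of many disjoint bumps is a classical method for lower bounds (Nemirovski and Yudin 1983). The algorithm in Theorem \ref{thm:mdp} is a version of RMAX (Brafman and Tennenholtz 2002).

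Finally, RHS observe that crossover in a genetic algorithm is one way of exploring. Our hybrids are also crossovers, but we use them as measurements, to be added and subtracted. None of them needs to be near-optimal.

\section{CONCLUSION}

For control-affine systems with $s$ bounded derivatives and an equally smooth reward, discovering an $\eps$-optimal action from rewards alone takes $\exp(\Theta(\eps^{-1/s^2}))$ trials in the worst case, while brute force takes $\exp(\Theta(\eps^{-1/s}))$. For $s\ge2$, a DM therefore gains a great deal by reasoning about actions that it has never performed.

The results are asymptotic in $\eps$, and the constants grow quickly with $s$, $m$, and $L$. We make no claim that the library can be built, or the predicted reward maximized, efficiently. The model also excludes impacts, white noise in the dynamics, and limits on how fast commands can change. It would be interesting to know how each of these affects the exponent.

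\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Beaudin, A., Y. Sonmez, H. Krasowski, and M. Arcak (2026). Reducing the sample complexity of sampling-based control via horizon splitting. arXiv:2612.09522.
\item Brafman, R. I. and M. Tennenholtz (2002). R-MAX: A general polynomial time algorithm for near-optimal reinforcement learning. \emph{Journal of Machine Learning Research 3}, 213--231.
\item Chen, K.-T. (1957). Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula. \emph{Annals of Mathematics 65}, 163--178.
\item Davie, A. M. (2008). Differential equations driven by rough paths: An approach via discrete approximation. \emph{Applied Mathematics Research eXpress}.
\item Deshpande, S. A. and J. P. How (2026). Dispersive forward tree search for optimal control: Coverage, complexity, and computation. arXiv:2608.26314.
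\item Ferretti, R. (1997). High-order approximations of linear control systems via Runge--Kutta schemes. \emph{Computing 58}, 351--364.
\item Fliess, M. (1981). Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France 109}, 3--40.
\item Gr\"une, L. and P. E. Kloeden (2001). Higher order numerical schemes for affinely controlled nonlinear systems. \emph{Numerische Mathematik 89}, 669--690.
\item Halpern, J. Y., N. Rong, and A. Saxena (2010). MDPs with unawareness. In \emph{Proc.\ UAI 2010}, pp.\ 228--235.
\item Jin, H., R. Xu, and Y. Yang (2025). Adaptive partitioning and learning for stochastic control of diffusion processes. arXiv:2512.14991.
\item Kearns, M. and S. Singh (2002). Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning 49}, 209--232.
\item Kolmogorov, A. N. and V. M. Tikhomirov (1959). $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk 14}(2), 3--86.
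\item Kovachki, N. B., S. Lanthaler, and H. Mhaskar (2024). Data complexity estimates for operator learning. arXiv:2405.15992.
\item Kuo, F. Y., I. H. Sloan, G. W. Wasilkowski, and H. Wo\'zniakowski (2010). On decompositions of multivariate functions. \emph{Mathematics of Computation 79}, 953--966.
\item Mayer, S., T. Ullrich, and J. Vyb\'iral (2015). Entropy and sampling numbers of classes of ridge functions. \emph{Constructive Approximation 42}, 231--264.
\item Muehlebach, M., Z. He, and M. I. Jordan (2025). The sample complexity of online reinforcement learning: A multi-model perspective. arXiv:2501.15910.
\item Nemirovski, A. S. and D. B. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Rabitz, H. and \"O. F. Ali\c{s} (1999). General foundations of high-dimensional model representations. \emph{Journal of Mathematical Chemistry 25}, 197--233.
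\item Rong, N., J. Y. Halpern, and A. Saxena (2016). MDPs with unawareness in robotics. In \emph{Proc.\ UAI 2016}. arXiv:2005.10381.
\item Scampicchio, A. and M. N. Zeilinger (2024). On the role of the signature transform in nonlinear systems and data-driven control. arXiv:2409.05685.
\end{list}

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}

We prove three lemmas, then Theorem \ref{thm:extra}, and then the other results, each of which we recall briefly before its proof. We write $\|\cdot\|_\infty$ for the supremum over the state space. We use the standard fact that, for actions of length at most 1, the derivatives of $\Phi_a$ of orders $1,\ldots,s$ are bounded by $C$. This follows from the variational equations and Gr\"onwall's inequality, and the bounds involve only operator norms.

The first lemma gives the best discretization of the actions.

\begin{lemma}\label{lem:net}
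Let $0<\eta\le1$ and let $k\ge1$ be a power of two. There are a set $\mathcal N(\eta,k)$ of actions of length $\eta$ and a map $a\mapsto\bar a$ from all actions of length $\eta$ to this set, depending only on $A_B,s,\eta,k$, such that
\[
\log|\mathcal N(\eta,k)|\le C_1\big(k+\log(1/\eta)\big),\qquad C_1=C_1(m,s),
\]
and $\|\Phi_a-\Phi_{\bar a}\|_\infty\le C\eta^{s+1}k^{-s}$ for every $(s,p,L)$-smooth system.
\end{lemma}

\begin{proof}
\emph{Step 1: expanding the flow.} Put $a_0\equiv1$. For a word $w=(i_1,\ldots,i_j)$ over $\{0,\ldots,m\}$ and an action $a$ of length $\eta$, let
\[
\sigma_w(a)=\eta^{-j}\int_{0<t_1<\cdots<t_j<\eta}a_{i_1}(t_1)\cdots a_{i_j}(t_j)\,dt\ \in[-1,1].
\]
Call $\sigma(a)=(\sigma_w(a))_{1\le|w|\le s}$ the \emph{signature} of $a$. It is unchanged if time is rescaled. Define $f_{(i)}=f_i$ and $f_{(i,w)}=Df_w\cdot f_i$. For $1\le|w|\le s+1$, the derivatives of $f_w$ of orders $0,\ldots,s+1-|w|$ are bounded by $C$. Along a trajectory, $\frac{d}{dt}f_w(x(t))=\sum_ia_i(t)f_{(i,w)}(x(t))$ for $|w|\le s$. Iterating gives, for $1\le j\le s+1$,
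\begin{align*}
\Phi_a(x)={}&x+\sum_{1\le|w|<j}\eta^{|w|}\sigma_w(a)f_w(x)\\
&+\sum_{|w|=j}\int_{0<t_1<\cdots<t_j<\eta}a_{i_1}(t_1)\cdots a_{i_j}(t_j)f_w(x(t_1))\,dt.
\end{align*}
Let
\[
E_\sigma(x)=x+\sum_{1\le|w|\le s}\eta^{|w|}\sigma_wf_w(x),\qquad R_a=\Phi_a-E_{\sigma(a)}.
\]
The expansion with $j=s+1$ and with $j=s$ shows, respectively, that
\begin{equation}\label{eq:rem}
\|R_a\|_\infty\le C\eta^{s+1}\quad\mbox{and}\quad{\rm Lip}(R_a)\le C\eta^s.
\end{equation}

\emph{Step 2: composing two expansions.} Let $a,a'$ have length $\eta\le1/2$ and signatures $\sigma,\tau$. Put $(\sigma\otimes\tau)_w=\sum_{w=w'w''}\sigma_{w'}\tau_{w''}$, where the empty word has coefficient 1. Splitting the domain of integration at time $\eta$ shows that the concatenation $aa'$ has $\sigma_w(aa')=2^{-|w|}(\sigma\otimes\tau)_w$. Hence $R_{aa'}=\Phi_{aa'}-E_{\sigma\otimes\tau}$, where $E$ is still defined using $\eta$. Fix $x$, and let
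\[
\Gamma(\sigma,\tau)=E_\tau(E_\sigma(x))-E_{\sigma\otimes\tau}(x).
\]
We claim that $\Gamma$ is $C\eta^{s+1}$-Lipschitz on the set of pairs of signatures of actions.

Let $y=E_\sigma(x)-x$. Both $|y|$ and the Lipschitz constant of $y$ in $\sigma$ are at most $C\eta$. Expand each $f_w(x+y)$ about $x$ to degree $s-|w|$. The remainder $\rho_w(y)$ satisfies $|\rho_w(y)|\le C|y|^{s+1-|w|}$ and $\|D\rho_w(y)\|\le C|y|^{s-|w|}$. Collecting powers of $\eta$, we get
\[
\Gamma(\sigma,\tau)=\sum_{1\le j\le C}\eta^j\,\Gamma_j(\sigma,\tau)+\sum_{1\le|w|\le s}\eta^{|w|}\tau_w\rho_w(y).
\]
Here the $\Gamma_j$ are polynomials that do not depend on $\eta$, with degrees and coefficients bounded by $C$. The last sum is bounded by $C\eta^{s+1}$, and so is its Lipschitz constant in $(\sigma,\tau)$.

If $\sigma$ and $\tau$ are signatures of actions, we can rescale those actions to any length $\eta\le1/2$. By (\ref{eq:rem}), both terms in the definition of $\Gamma$ are then within $C\eta^{s+1}$ of $\Phi_{aa'}(x)$. Letting $\eta\to0$ shows that $\Gamma_j(\sigma,\tau)=0$ for $j\le s$. The claim follows.

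\emph{Step 3: comparing remainders.} By the definitions,
\begin{equation}\label{eq:split}
R_{aa'}(x)=R_{a'}(\Phi_a(x))+R_a(x)+V\big(\tau,E_\sigma(x),R_a(x)\big)+\Gamma(\sigma,\tau),
\end{equation}
where
\[
V(\tau,z,e)=\sum_{1\le|w|\le s}\eta^{|w|}\tau_w\big(f_w(z+e)-f_w(z)\big).
\]
For $|e|\le C\eta^{s+1}$, the function $V$ has Lipschitz constants $C\eta^{s+2}$ in $\tau$, $C\eta$ in $e$, and $C\eta^s$ in $z$. For the last of these, use the bound on $D^2f_w$ if $|w|<s$ and the bound on $Df_w$ if $|w|=s$.

Now let $b,b'$ be actions of length $\eta$ whose signatures are within $\rho$ of those of $a,a'$ in each coordinate. Suppose that $\|R_a-R_b\|_\infty\le D$ and $\|R_{a'}-R_{b'}\|_\infty\le D$. Then $\|\Phi_a-\Phi_b\|_\infty\le D+C\eta\rho$. When $(a,a')$ is replaced by $(b,b')$, the four terms in (\ref{eq:split}) change by at most
\[
D+C\eta^s(D+C\eta\rho),\qquad D,\qquad C\eta D+C\eta^{s+1}\rho,\qquad C\eta^{s+1}\rho,
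\]
respectively. Therefore
\begin{equation}\label{eq:rec}
\|R_{aa'}-R_{bb'}\|_\infty\le(2+C\eta)D+C\eta^{s+1}\rho.
\end{equation}

\emph{Step 4: rounding.} Let $\eta$ and $k=2^\ell$ be as in the lemma, and put $h=\eta/k$. We label an action of length $\eta$ as follows. For each $0\le j<\ell$, cut it into $k/2^j$ equal pieces, and record the signature of each piece, rounded down to multiples of $2^{-j(s+1)}$. Also record the signature of the whole action, rounded down to multiples of $h^s$. Up to a factor that depends on $m$ and $s$, the logarithm of the number of labels is at most
\[
\sum_{j<\ell}(j+1)k2^{-j}+\log(2/h)=O\big(k+\log(1/\eta)\big).
\]
Choose one action for each label that occurs, and let $\bar a$ be the chosen action with the same label as $a$.

Let $D_j$ be the largest distance between the remainders of corresponding pieces of $a$ and $\bar a$ of length $2^jh$. By (\ref{eq:rem}), $D_0\le Ch^{s+1}$. Applying (\ref{eq:rec}) with length $2^jh$ and $\rho=2^{-j(s+1)}$ gives
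\[
2^{-(j+1)}D_{j+1}\le(1+C2^jh)\,2^{-j}D_j+C2^{-j}h^{s+1}.
\]
Since $\sum_{j<\ell}2^jh\le1$, it follows that $D_\ell\le Ckh^{s+1}=C\eta h^s$. The last part of the label gives $\|E_{\sigma(a)}-E_{\sigma(\bar a)}\|_\infty\le C\eta h^s$. As $\eta h^s=\eta^{s+1}k^{-s}$, this proves the lemma.
\end{proof}

The next lemma is where smoothness is used for the second time. It assumes that two maps are close, but does not assume that their derivatives are equally close.

\begin{lemma}\label{lem:cross}
Let $g:\R^n\to\R$ and $\Psi_j^0,\Psi_j^1:\R^n\to\R^n$, for $1\le j\le q+1$, be $C^q$ maps whose derivatives of orders $1,\ldots,q$ are bounded by $L'$. Suppose that $\|\Psi_j^1-\Psi_j^0\|_\infty\le\gamma$ for all $j$. Then, for all $x_0$,
\[
\Big|\sum_{u\in\{0,1\}^{q+1}}(-1)^{|u|}\,g\big(\Psi_{q+1}^{u_{q+1}}\circ\cdots\circ\Psi_1^{u_1}(x_0)\big)\Big|\le C\gamma^q,
\]
where $|u|=\sum_ju_j$, and $C$ depends only on $q$ and $L'$.
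\end{lemma}

\begin{proof}
In this proof, constants depend only on $q$ and $L'$. Write $F(u)$ for the value of $g$ in the sum. Let $x_j=\Psi_j^0(x_{j-1})$ be the orbit for $u=0$. By the Lipschitz bounds, the orbit for any $u$ stays within $C\gamma$ of it. This settles the cases $\gamma=0$ and $\gamma\ge1$. Otherwise, put
\[
h=\gamma^{1/q},\qquad\theta=\gamma/h=h^{q-1}\le1,\qquad\mbox{so that}\quad h\theta^{q+1}=\gamma^q.
\]
Let $P_j^i$ and $G$ be the Taylor polynomials of degree $q-1$, at $z=0$, of the rescaled maps
\[
z\mapsto\frac{\Psi_j^i(x_{j-1}+hz)-x_j}{h}\qquad\mbox{and}\qquad z\mapsto\frac{g(x_{q+1}+hz)-g(x_{q+1})}{h}.
\]
Their multilinear coefficients are bounded by $C$, and the Taylor remainders are at most $C\theta|z|^q$. The rescaled maps for $i=0$ and $i=1$ differ by at most $\theta$. Hence the polynomial $Q_j=(P_j^1-P_j^0)/\theta$ satisfies $|Q_j(z)|\le1+C|z|^q$. For $\xi\in\R^{q+1}$, define
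\[
W(\xi)=G\circ(P_{q+1}^0+\xi_{q+1}Q_{q+1})\circ\cdots\circ(P_1^0+\xi_1Q_1)(0).
\]
This is a real polynomial in $q+1$ variables, of degree at most $C$, and it is bounded by $C$ on $[-1,1]^{q+1}$. Its coefficients are therefore bounded by $C$.

For $\xi=\theta u$, the $j$th map in this composition is $P_j^{u_j}$. The true rescaled orbit has norm at most $C\theta$, so each Taylor remainder along it is at most $C\theta^{q+1}$. The orbit under the polynomials stays in a ball of radius $C$, on which the polynomials are $C$-Lipschitz. By induction along the composition,
\[
F(u)=g(x_{q+1})+hW(\theta u)+O(h\theta^{q+1}).
\]
The alternating sum over $u$ annihilates the constant and every monomial of $W$ that omits one of the variables. Each remaining monomial has degree at least $q+1$. The sum is thus $O(h\theta^{q+1})=O(\gamma^q)$.
\end{proof}

We now apply this to spliced actions. Fix a system and an action, and choose $B$ disjoint subintervals of $(0,1]$, called \emph{blocks}. For each block, suppose that we are given a replacement for that piece of the action, whose flow is uniformly within $\gamma$ of the flow of the piece. For $u\in\{0,1\}^B$, form the hybrid that keeps the original piece on block $j$ if $u_j=1$ and uses the replacement if $u_j=0$. Outside the blocks, the action is unchanged. Let $F(u)$ be the reward of this hybrid, so that $F(\mathbf 1)$ is the reward of the original.

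\begin{lemma}\label{lem:anchor}
There is a sum of at most $(1+2B)^q$ terms $\pm F(u)$, each with $|u|\le q$, that differs from $F(\mathbf 1)$ by at most $CB^{q+1}\gamma^q$. The signs and the vectors $u$ depend only on $B$ and $q$.
\end{lemma}

\begin{proof}
For a set $I$ of blocks, let $\Delta_IF(u)$ be the mixed difference of $F$ in the coordinates in $I$, with the other coordinates fixed as in $u$. It is a signed sum of $2^{|I|}$ values of $F$. Inclusion--exclusion gives $F(\mathbf 1)=\sum_I\Delta_IF(\mathbf 0)$. We keep the sets with $|I|\le q$. They contribute at most $\sum_{i\le q}(2B)^i\le(1+2B)^q$ terms of the required form.

Group the other sets according to the set $I_0$ of their $q+1$ smallest elements. By inclusion--exclusion again, the group for $I_0$ sums to $\Delta_{I_0}F(u)$, where $u_j=1$ exactly for $j>\max I_0$. To bound this, let $\Psi_j^i$ be the flow from the end of the $(j-1)$st block of $I_0$ (or from time 0, if $j=1$) to the end of the $j$th, using choice $i$ on that block. The maps $\Psi_j^0$ and $\Psi_j^1$ consist of a common flow followed by flows that are within $\gamma$ of each other. Let $g$ be the flow over the remaining time, followed by $r$. Since $q\le s$ and $q\le p$, Lemma \ref{lem:cross} applies and gives $|\Delta_{I_0}F(u)|\le C\gamma^q$. There are at most $B^{q+1}$ groups.
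\end{proof}

\again{Theorem \ref{thm:extra}}{There are a library of at most $e^{C_0k}$ actions and integer weights of total absolute value at most $k^{C_0}$ that predict the reward of every action, in every task, to within $Ck^{-sq}$.}

\begin{proof}
The weights will not depend on the system, so it suffices to treat a single system and then take expectations. Since $q\le s$, we can choose an integer $M\ge2$, depending only on $s$ and $q$, such that
\begin{equation}\label{eq:M}
K:=(1+2qM)^q\le2^{-sq-1}M^{s+1}.
\end{equation}
Let $k=2^\ell$. For $1\le l\le\ell$, put $k_l=k/2^l$ and $\mathcal N_l=\mathcal N(M^{-l},k_l)$. The error in Lemma \ref{lem:net} for $\mathcal N_l$ is
\[
\gamma_l=CM^{-l(s+1)}k_l^{-s}.
\]

We rewrite $J(a)$ in $\ell$ stages. After stage $l<\ell$, we have a sum of at most $K^l$ terms $\pm J(b)$. Each term comes with at most $q$ \emph{live} intervals of length $M^{-l}$. On these, $b$ agrees with $a$. Elsewhere, it consists of pieces from $\mathcal N_1,\ldots,\mathcal N_l$. At stage 0, the only term is $J(a)$, and $(0,1]$ is live.

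At stage $l$, we treat each term as follows. Cut each live interval into $M$ equal blocks, giving $B\le qM$ blocks. Assign to the piece on each block its representative in $\mathcal N_l$.
\begin{itemize}
\item If $l<\ell$, replace the term by the sum in Lemma \ref{lem:anchor}. In each new term, the blocks with $u_j=1$ are live. This produces at most $K$ terms, and an error of at most $C\gamma_l^q$.
\item If $l=\ell$, replace all the pieces by their representatives. By the Lipschitz bounds, the error is at most $C\gamma_\ell$.
\end{itemize}
The total error is at most $C\sum_{l<\ell}K^l\gamma_l^q+CK^\ell\gamma_\ell$. By (\ref{eq:M}),
\[
K^l\gamma_l^q\le C\big(KM^{-(s+1)}2^{sq}\big)^lk^{-sq}\le C2^{-l}k^{-sq},
\]
and, since $k_\ell=1$,
\[
K^\ell\gamma_\ell\le C\big(KM^{-(s+1)}\big)^\ell\le Ck^{-sq}.
\]
So the total error is at most $Ck^{-sq}$.

Let $\Lambda_k$ consist of all the actions that appear in a final term, as $a$ varies. Let $\lambda_b(a)$ be the sum of the signs of the final terms for $a$ whose action is $b$. Then $\sum_b|\lambda_b(a)|\le K^\ell=k^{\log_2K}$.

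It remains to count the library. A final action has no live intervals. It is determined by giving, for each stage, at most $qM$ representatives and the subset of the blocks that stay live. These subsets also determine where the blocks are. Therefore
\[
\log|\Lambda_k|\le qM\sum_{l=1}^\ell\big(\log2+C_1(k_l+l\log M)\big).
\]
Since $\sum_lk_l\le k$ and $\ell^2=O(k)$, this is at most $C_0k$ for a suitable $C_0\ge\log_2K$. Taking the maximum over $q\le s$ makes $C_0$ depend only on $m$ and $s$.
\end{proof}

\again{Theorem \ref{thm:learn}}{We have $\log N_{\rm learn}(\eps)=\Theta(\eps^{-1/(sq)})$. The lower bound holds with $n\le4$, and also with observed state paths and $n=O(\eps^{-1/(sq)})$.}

\begin{proof}
For the upper bound, choose $k=O(\eps^{-1/(sq)})$ so that the error in Theorem \ref{thm:extra} is at most $\eps/4$. Try each $b\in\Lambda_k$ exactly $\lceil8k^{2C_0}\eps^{-2}\log(6|\Lambda_k|)\rceil$ times, and let $\hat J(b)$ be its mean reward. By Hoeffding's inequality, with probability at least $2/3$ all these means are accurate to within $\eps/(4k^{C_0})$. In that case, the prediction $\sum_b\lambda_b(a)\hat J(b)$ is within $\eps/2$ of $J(a)$ for all $a$. There are only finitely many weight vectors, so some action maximizes the prediction. Any such action is $\eps$-optimal. The number of trials is at most $\exp(C\eps^{-1/(sq)})$.

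For the lower bound, take the locked tasks with $k=\lfloor c\eps^{-1/(sq)}\rfloor$, where $c$ is small enough that their optimal reward exceeds $\eps$. Fix the random choices of an algorithm that makes $N$ trials. Run it with every reward equal to zero. If state paths are observed, also give it the paths of $(t,v,y)$ from Section \ref{sec:hard}, with $z\equiv0$. Its trials and its output together open at most $N+1$ elements of $\Omega$. By Proposition \ref{pro:hard}, for every other $\omega$ the run on task $\omega$ is exactly this run, and the output has reward zero. If $\omega$ is uniform on $\Omega$, the probability of success is thus at most $(N+1)e^{-k/8}$. Hence $N+1\ge\frac23e^{k/8}$.
\end{proof}

This argument also limits what a teacher can do. If the algorithm first receives a hint of $b$ bits that depends on the task, we can apply the argument to each of the $2^b$ hints. The probability of success is then at most $2^b(N+1)e^{-k/8}$. So a teacher who makes the number of trials polynomial in $1/\eps$ on all tasks must supply $\Omega(\eps^{-1/(sq)})$ bits.

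\again{Theorem \ref{thm:blind}}{We have $\log N_{\rm blind}(\eps)=\Theta(\eps^{-1/s})$, and the best guaranteed probability of discovery by a task-independent draw is $\exp(-\Theta(\eps^{-1/s}))$.}

\begin{proof}
By Lemma \ref{lem:net} with $\eta=1$, there is some $k=O(\eps^{-1/s})$ such that $|J(a)-J(\bar a)|\le\eps/2$ for all actions and all tasks. So $\mathcal N(1,k)$, which has at most $e^{C_1k}$ elements, always contains an $\eps$-optimal action. A uniform draw from it finds one with probability at least $e^{-C_1k}$.

Conversely, take the graded tasks with $k=\lfloor c\eps^{-1/s}\rfloor$. For small $c$, Proposition \ref{pro:hard} shows that each action is $\eps$-optimal for at most one of them. If the task is chosen uniformly, a list of $N$ actions therefore succeeds with probability at most $Ne^{-k/8}$. Taking $N=1$ gives the claim about a single draw.
\end{proof}

\again{Corollary \ref{cor:adapt}}{With $N\ge C$ trials and no knowledge of $s$, $p$, or $L$, one algorithm finds a $C(\log N)^{-sq}$-optimal action with probability at least $1-1/N$.}

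\begin{proof}
For each pair $1\le q'\le s'\le\log N$, take the largest power of two $k\ge2$ with $e^{C_0(m,s')k}\le N^{1/8}$, skipping the pair if there is none. Try each action in the corresponding library $\lceil\sqrt N\rceil$ times, and let the candidate for this pair be an action that maximizes the prediction. Then try each candidate another $\lceil\sqrt N\rceil$ times, and output the one with the largest mean.

For large $N$, this takes at most $N$ trials. All the means are accurate to within $N^{-1/5}$, except with probability $2N\exp(-2N^{1/10})\le1/N$. For the true pair $(s,q)$, we have $k\ge c\log N$, and the weights have total absolute value at most $N^{1/8}$. The output therefore loses at most $Ck^{-sq}+2N^{1/8-1/5}+2N^{-1/5}\le C(\log N)^{-sq}$.
\end{proof}

\again{Theorem \ref{thm:mdp}}{In a smooth MDP with $\alpha$-return mixing time at most $H$, an average reward of $U^*-2\alpha$ can be reached in $|S|^2\log(2/\delta)\exp(C(H/\alpha)^{1/(sq)})$ steps. For $H\ge16$ and small $\alpha$, at least $\exp(c(H/\alpha)^{1/(sq)})$ steps are needed.}

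\begin{proof}
Put $\gamma=\alpha/(16H)$. Choose $k=O(\gamma^{-1/(sq)})$ so that the error in Theorem \ref{thm:extra} is at most $\gamma$. Call a state \emph{known} once we have recorded
\[
n_0=\big\lceil k^{2C_0}\gamma^{-2}\log\big(4|S|\,|\Lambda_k|\,(2^{|S|}+1)/\delta\big)\big\rceil
\]
outcomes of each library action there. By Hoeffding's inequality, the following holds with probability at least $1-\delta/2$. At every state that becomes known and for every library action, the mean reward and the frequency of moving into each $S'\subseteq S$ are accurate to within $\gamma k^{-C_0}$. Call this the good event.

On the good event, Theorem \ref{thm:extra} predicts the expected reward and the probability of each $S'$ to within $2\gamma$, for every action at every known state. For each known state and each weight vector, choose a reward in $[0,1]$ and a probability distribution on $S$ that agree with these predictions to within $2\gamma$. If there are none, which does not happen on the good event, choose arbitrarily. On the good event, the resulting model is within $4\gamma$ of the truth, both in reward and in total variation.

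Divide time into episodes of $H$ steps. At the start of an episode, modify the model by making every unknown state absorbing, with reward 1. Compute an optimal $H$-step policy for it; one exists because there are finitely many weight vectors. Follow this policy until an action must be chosen at an unknown state. At that point, play a library action with fewer than $n_0$ recorded outcomes there, record the outcome, and finish the episode arbitrarily. At most $|S|\,|\Lambda_k|\,n_0$ episodes are interrupted in this way.

Make the same modification to the true MDP. Its optimal $H$-step value is then at least $H(U^*-\alpha)$ from every state. If the current estimates are accurate, the values of any policy in the two modified MDPs differ by at most $4\gamma H^2$, since each step contributes an error of at most $4\gamma+4\gamma(H-1)$. Let $Z_e\in[0,H]$ be the reward of episode $e$, counting 1 for every step from an interruption on. Whenever the current estimates are accurate, the conditional mean of $Z_e$ given the past is at least
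\[
H(U^*-\alpha)-8\gamma H^2=H(U^*-3\alpha/2).
\]
If the episode is not interrupted, $Z_e$ is its actual reward. Let $E=\lfloor N/H\rfloor$, and apply the Azuma--Hoeffding inequality to the differences between the $Z_e$ and their conditional means. With probability at least $1-\delta$, the average reward over $N$ steps is at least
\[
U^*-\frac{3\alpha}2-\sqrt{\frac{\log(2/\delta)}{2E}}-\frac{|S|\,|\Lambda_k|\,n_0+1}{E}.
\]
This is at least $U^*-2\alpha$ for $N$ as in the theorem, since polynomial factors in $H/\alpha$ can be absorbed into the exponential.

For the converse, let $S=\{0,1\}$, $\alpha\le1/8$, $\mu=8/H$, and $\rho=8\alpha\mu$. State 1 has reward 1 and leads to state 0 with probability $\mu$, whatever the action. State 0 has reward 0. The probability of moving from 0 to 1 is the reward function of the locked task for $\omega$, scaled down so that its maximum over actions is $\rho$. By Proposition \ref{pro:hard}, this is possible with $k=\lfloor c(H/\alpha)^{1/(sq)}\rfloor$, and it gives a smooth MDP.

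The optimal average reward is $U^*=\rho/(\rho+\mu)\in[4\alpha,8\alpha]$. Under the optimal policy started at 0, the probability of being at 1 after $t$ steps is $U^*(1-(1-\rho-\mu)^t)$, where $\rho+\mu\le1$. The expected total shortfall relative to $U^*$ is thus at most $U^*/\mu\le\alpha H$. From state 1 there is no shortfall. So the $\alpha$-return mixing time is at most $H$.

Since $U^*-2\alpha>0$, a successful algorithm started at 0 must open $\omega$ within $N$ steps. Until it does so, it sees only state 0 and reward 0. As in the proof of Theorem \ref{thm:learn}, for uniform $\omega$ it succeeds with probability at most $Ne^{-k/8}$. Hence $N\ge\frac23e^{k/8}$, which gives the claimed bound for small $\alpha$.
\end{proof}

\end{document}
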